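# A Short Convergence Proof for the Modified Levenberg-Marquardt Method for Equations with Finitely Many Maximum Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Gao introduced an inexact Levenberg-Marquardt method with diagonal damping for systems of equations whose components are maxima of finitely many continuously differentiable functions. We give a short proof of its local Q-linear convergence to a solution at which all active Jacobians are nonsingular. We assume that the forcing terms have a bound below an explicit threshold, and that either the damping matrices are small or the damping parameters are bounded. The proof is one first-order expansion and uses no nonsmooth analysis. Smallness of the forcing terms and of the damping is used in the original proof but is not explicit in the original statement. Two examples show that neither restriction can be deleted.

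## 1. Introduction

Complementarity problems and Karush-Kuhn-Tucker systems can often be written as equations involving maxima of smooth functions. We consider the system

$$
H(x)=\bigl(f_1(x),\dots,f_n(x)\bigr)^T=0,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),
\tag{1.1}
$$

where the sets $J_i$ are finite and nonempty and the functions $f_{ij}:R^n\to R$ are continuously differentiable. Following Gao [1], we use the set of active Jacobians

$$
\partial_\star H(x)=\bigl\{(\nabla f_{1j_1}(x),\dots,\nabla f_{nj_n}(x))^T \;\big|\; j_i\in J_i,\ f_{ij_i}(x)=f_i(x),\ i=1,\dots,n\bigr\}.
\tag{1.2}
$$

Building on [1] and on Facchinei and Kanzow [2], Du and Gao [3] proposed a modified Levenberg-Marquardt method for (1.1). Their main result, [3, Theorem 3.1], is local Q-linear convergence to a solution $x^\star$ at which every element of $\partial_\star H(x^\star)$ is nonsingular. The proof rests on the semismoothness of $H$, its local Lipschitz continuity, the upper semicontinuity of $\partial_\star H$, and a uniform bound on inverse matrices. These ingredients are combined in an error recursion that is estimated term by term.

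We replace this argument by one limit. Each step near $x^\star$ uses one of finitely many smooth maps that vanish at $x^\star$. For a fixed such map, the linear system of the method tends to a single nonsingular system, and the new error can be read off from it. The tools are the definition of the derivative and the continuity of matrix inversion. No result from the literature is used, not even a convergence theorem for smooth equations. The same calculation gives an explicit range for the forcing terms.

The statement in [3] needs one clarification. It mentions a bound $a$ on the forcing terms, and the method asks only that each damping parameter be finite and nonzero. The last step of the proof in [3], however, chooses both $a$ and a bound $M$ on the damping matrices to be small. If these restrictions are left out, the statement is false. We prove it with both made explicit, and we assume nothing further about $H$ or $x^\star$.

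The ideas behind the proof have clear precedents. Analyzing a step through an active smooth piece goes back to Kojima and Shindo [4]. Izmailov, Uskov and Yan [5] use active pieces for Levenberg-Marquardt methods, under error bound conditions that allow nonisolated solutions. Forcing terms come from Dembo, Eisenstat and Steihaug [6], and Martínez and Qi [7] studied them for semismooth equations. Restricting them by a condition number, to obtain linear convergence in a prescribed norm, is familiar for smooth equations; see Morini [8]. Our contribution is the short, self-contained derivation for the method of [3].

Section 2 contains the one fact about maxima that we need. Section 3 recalls the method and proves its convergence. Section 4 gives the two examples.

## 2. Preliminaries

Fix any norm on $R^n$, and use the induced norm for matrices. A *selection* is a map $G=(f_{1j_1},\dots,f_{nj_n})^T$ with $j_i\in J_i$. There are finitely many selections, and each is continuously differentiable. Call $G$ *active* at $x$ if $G(x)=H(x)$. Then (1.2) reads

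$$
\partial_\star H(x)=\{G'(x)\mid G\text{ is active at }x\}.
\tag{2.1}
$$

**Lemma 2.1.** *For all $x$ in some neighborhood of $x^\star$, every selection active at $x$ is active at $x^\star$.*

*Proof.* The map $G-H$ is continuous, so if it is nonzero at $x^\star$, it is nonzero near $x^\star$. There are only finitely many $G$. □

## 3. The modified method and its local convergence

The method of Du and Gao is as follows. We omit its stopping test, which only truncates the sequence.

**Modified Levenberg-Marquardt Method [3]**

*Step 1.* Choose $x_0\in R^n$ and set $k=0$.

*Step 2.* Choose $V_k\in\partial_\star H(x_k)$, a forcing term $\alpha_k\ge0$, and nonzero real damping parameters $\lambda_1^{(k)},\dots,\lambda_n^{(k)}$. With $D_k=\operatorname{diag}(\lambda_i^{(k)}f_i(x_k))$, find $d_k$ such that

$$
(V_k^TV_k+D_k)\,d_k=-V_k^TH(x_k)+r_k,
\tag{3.1}
$$

where the residual satisfies

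$$
\|r_k\|\le\alpha_k\|V_k^TH(x_k)\|.
\tag{3.2}
$$

*Step 3.* Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

The entries of $D_k$ may have either sign, and the results below hold for all admissible choices of $V_k$ and $r_k$.

**Theorem 3.1.** *Suppose that $H(x^\star)=0$ and that every $A\in\partial_\star H(x^\star)$ is nonsingular. Put*

$$
K=\max_{A\in\partial_\star H(x^\star)}\|(A^TA)^{-1}\|\,\|A^TA\|,
$$

*and let $a>0$ and $\tau$ satisfy $aK<\tau<1$. Then there exist $M>0$ and $\epsilon>0$ with the following property. If $\|x_0-x^\star\|\le\epsilon$, and if $\alpha_k\le a$ and $\|D_k\|\le M$ for all $k$, then every matrix $V_k^TV_k+D_k$ is nonsingular and*

$$
\|x_{k+1}-x^\star\|\le\tau\|x_k-x^\star\|,\qquad k=0,1,2,\dots.
\tag{3.3}
$$

*Thus $\{x_k\}$ converges Q-linearly to $x^\star$.*

*The condition $\|D_k\|\le M$ may be replaced by $\sup_{i,k}|\lambda_i^{(k)}|\le\Lambda$ for any finite $\Lambda$, with $\epsilon$ then depending also on $\Lambda$.*

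*Proof.* Fix a selection $G$ active at $x^\star$, and put $A=G'(x^\star)$ and $B=A^TA$. Then $G(x^\star)=0$ and $B$ is nonsingular. Consider a step from $x=x^\star+e$ that uses $G$, so that $H(x)=G(x)$ and $V=G'(x)$. As $(e,D)\to0$, we have $V\to A$ and $H(x)=Ae+o(\|e\|)$. Therefore

$$
V^TV+D\to B,\qquad V^TH(x)=Be+o(\|e\|),\qquad \|r\|\le\bigl(a\|B\|+o(1)\bigr)\|e\|.
\tag{3.4}
$$

So $V^TV+D$ is nonsingular for small $(e,D)$, and (3.1) gives, uniformly over the admissible $r$,

$$
d=\bigl(B^{-1}+o(1)\bigr)\bigl(-Be+r+o(\|e\|)\bigr)=-e+B^{-1}r+o(\|e\|).
\tag{3.5}
$$

Hence the new error satisfies $\|e+d\|\le(aK+o(1))\|e\|$. This is at most $\tau\|e\|$ once $\|e\|$ and $\|D\|$ are at most some $\delta_G>0$.

Let $M$ be the least of the finitely many $\delta_G$. Take $0<\epsilon\le M$ such that Lemma 2.1 applies on the ball $\|x-x^\star\|\le\epsilon$. Every step from this ball uses one of the selections just treated, so it satisfies (3.3) and stays in the ball. Induction on $k$ proves the first assertion.

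For the last assertion, recall that each $f_i$ is continuous and vanishes at $x^\star$. Decrease $\epsilon$ until $\|\operatorname{diag}(\lambda_if_i(x))\|\le M$ on the ball whenever all $|\lambda_i|\le\Lambda$. The same induction applies. □

In the Euclidean norm, $K$ is the largest squared condition number of a matrix in $\partial_\star H(x^\star)$.

The argument also covers the second residual test, considered in [3, Theorem 3.2].

**Theorem 3.2.** *Theorem 3.1, with its other hypotheses unchanged, remains true if (3.2) is replaced by $\|r_k\|\le\alpha_k\|H(x_k)\|$ and $K$ is replaced by*

$$
K'=\max_{A\in\partial_\star H(x^\star)}\|(A^TA)^{-1}\|\,\|A\|.
$$

*Proof.* The last relation in (3.4) becomes $\|r\|\le(a\|A\|+o(1))\|e\|$, and (3.5) is unchanged. □

*Remark 3.3.* Both theorems include the exact method $r_k=0$, for which every $\tau\in(0,1)$ is allowed. If their hypotheses hold with bounded damping parameters and, in addition, $\alpha_k\to0$, then the convergence is Q-superlinear. To see this, apply the theorem to tails of the sequence, with $a$ and $\tau$ as small as desired.

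## 4. Test examples

Both examples use the Euclidean norm. In each, $x^\star=0$ is a solution and all elements of $\partial_\star H(0)$ are nonsingular.

**Example 4.1 (the forcing terms must be small).** Let $0<t<1$ and

$$
H(x)=\bigl(\max\{x_1,tx_1\},\ \max\{x_2,tx_2\}\bigr)^T,\qquad x\in R^2.
$$

The set $\partial_\star H(0)$ consists of the four diagonal matrices with diagonal entries in $\{1,t\}$, so $K=K'=t^{-2}$. Take all $\lambda_i^{(k)}=1$, and for $s>0$ put $p=(s,0)^T$ and $q=(0,s)^T$.

At $p$ choose $V=\operatorname{diag}(1,t)\in\partial_\star H(p)$. Then $D=\operatorname{diag}(s,0)$ and $V^TH(p)=H(p)=p$. The step $d=q-p$ satisfies (3.1) with

$$
r=(-s^2,\ t^2s)^T,\qquad \|r\|=\sqrt{s^2+t^4}\,\|p\|.
\tag{4.1}
$$

If $aK>1$, that is, $a>t^2$, this step passes both residual tests with $\alpha_k=a$ for all small $s$. By symmetry, so does the step from $q$ to $p$. The method can therefore cycle between $p$ and $q$, arbitrarily close to the solution.

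Thus the requirement $aK<1$ cannot in general be relaxed to $aK<c$ with $c>1$. Since $t$ may be arbitrarily small, no single bound $a>0$ works for all systems (1.1).

**Example 4.2 (the damping must be restricted).** Let $n=1$, $H(x)=x$, $r_k=0$ and $\lambda^{(k)}=2^{3^k}$. Start from any $x_0\in(0,1]$. The iteration is

$$
x_{k+1}=x_k-\frac{x_k}{1+\lambda^{(k)}x_k},
$$

so the iterates remain in $(0,1]$, and $y_k=1/x_k\ge1$ satisfies

$$
y_{k+1}=y_k+2^{-3^k}y_k^2\le2y_k^2.
\tag{4.2}
$$

By induction, $2y_k\le(2y_0)^{2^k}$. Consequently

$$
\sum_{k\ge0}(y_{k+1}-y_k)\le\sum_{k\ge0}2^{-3^k}(2y_0)^{2^{k+1}}<\infty.
$$

So $\{y_k\}$ is bounded, and $\{x_k\}$ does not converge to $0$, however small $x_0>0$ is. Finiteness of each damping parameter is therefore not enough, even with exact solves.
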